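# A sharp limit on the supply temperature spread for decentralized control of lossless multi-producer district heating

Claude

*Autonomous unpublished manuscript*

**Abstract.** District heating systems are expected to combine sources of different temperatures, using local controllers that need no redesign as the network grows. We determine how far these aims are compatible. Let Δ be the spread of the supply setpoints, θ the smallest gap between a supply and a return setpoint, and μ the number of producers plus the number of independent loops minus one. We consider lossless networks of well-mixed cells with static monotone hydraulics and constant loads. If μΔ < θ, the decentralized scheme of Machado, Ferguson, Cucuzzella and Scherpen makes the network flows and consumer temperatures converge globally, for any pipe volumes, provided that tank outflows stay non-negative and consumers have enough flow capacity. If μΔ > θ, there is a radial network on which every consumer controller that tracks slow changes of its inlet temperature sustains oscillations, once the pipes are large enough. Moreover, for any Δ > 0, every smooth return temperature controller that is stable in isolation is unstable on some meshed network, however short the transport times. The convergence result follows from a network-specific criterion that also admits heat losses.

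## I. Introduction

District heating systems (DHSs) increasingly draw on heat pumps, waste heat and other distributed sources, usually with the help of storage tanks [2]. These sources deliver water at different temperatures. A consumer that regulates its return temperature draws more water when its supply becomes colder. This changes the proportions in which the sources are mixed and, after a transport lag, the supply temperature itself.

Temperature control with stability guarantees is developed for a single producer in [3], [4]. For several producers, passivity of the hydraulic and thermal subsystems is studied in [5], and plug-and-play control of pressures and flows in [6]. Monotonicity of static hydraulics is used in [7], [8] to address limited flow capacity. Transport delays under stationary flows are treated in [9], and well-posedness of an advection model in [10].

Two works are closest to ours. Machado, Ferguson, Cucuzzella and Scherpen [1] design decentralized controllers, independent of the topology, that regulate producer temperatures, tank volumes and consumer return temperatures. They prove that the network temperatures are bounded, but not that these temperatures or the flows settle. Their simulations use equal supply setpoints, which removes the feedback described above. Friedrich, Kuroptev, Huynh and Niessen [11] identify this feedback as a cause of oscillations. By linearizing a system with two suppliers, they show that transport delay can destabilize it, depending on the network temperatures. We are not aware of a published global convergence condition for this feedback on general networks, or of a limitation that applies beyond a particular control law.

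### A. Contributions

Section II describes the model, which extends that of [1] by allowing passive loops, flow reversals in pipes, heat losses and consumer flow limits. Section III contains the following results, all for static monotone hydraulics.

1. A steady state attracts the flows and consumer temperatures of every solution with non-negative tank outflows if its temperature varies, along each path from a tank to a consumer, by less than that consumer's supply–return difference (Proposition 1).
2. Without losses, and with enough consumer flow capacity, this criterion holds whenever μΔ < θ (Proposition 2).
3. If μΔ > θ, no consumer controller that tracks slow inlet variations gives convergence for all networks and pipe volumes (Propositions 3 and 4). Within this class, the law of [1] therefore tolerates the largest possible spread.
4. If Δ > 0 and the network size is unrestricted, no smooth controller that is stable in isolation works on all networks, however slowly it is tuned (Proposition 5).

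Theorem 1 collects these results, and Section IV gives an example.

We use several known ideas: $\ell^1$ Lyapunov functions for compartmental systems [12], [13], the absence of circulation in the difference of two flows of a monotone network [14], and the secant calculation for cyclic feedback [15]. Proposition 5 is in the spirit of the size-dependent limitations in [16].

### B. Notation

We write $a^+=\max\{a,0\}$. A bar denotes a steady-state value and a star a setpoint. As in [1], the subscripts p, c, st, sh and sc refer to producers, consumers, tanks, and the hot and cold layers of tanks. The density and specific heat of water are set to one.

## II. System model

### A. Setup and main modeling assumptions

There are $n_\mathrm p$ producers, each connected through its own tank, and $n_\mathrm c$ consumers. The supply layer is a finite set $\mathcal N$ of well-mixed *cells*. In [1] each pipe and each junction is one cell. Here a pipe may consist of any number of cells.

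Cells and tanks are the vertices of a connected simple graph $\mathcal G$, whose edge set $\mathcal E$ consists of *links* without volume. Each tank has exactly one link, which leads to a cell. Consumer $i$ draws water from the cell $v(i)$. Let $\mathcal G_0$ be the graph obtained by merging all tanks into one vertex. If $\mathcal G$ has $n_\ell$ independent loops, we define

$$\mu=n_\mathrm p+n_\ell-1=|\mathcal E|-|\mathcal N|,\qquad \Delta=T_{\max}-T_{\min},\qquad \theta=T_{\min}-\max_iT^\star_{\mathrm c,i}. \tag{1}$$

Here $T_{\min}$ and $T_{\max}$ are the extreme values of the supply setpoints $T^\star_{\mathrm p,j}$, and $T^\star_{\mathrm c,i}$ are the return setpoints. We always assume $\theta>0$.

The flow from $w$ to $v$ is $q_{wv}=-q_{vw}$, and the flow leaving tank $j$ is $q_{\mathrm{st},j}$. Conservation of mass reads

$$\sum_w q_{wv}=\sum_{i:\,v(i)=v}q_{\mathrm c,i},\qquad v\in\mathcal N. \tag{2}$$

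**Assumption 1** (monotone hydraulics). The link flows are a function $q=Q(q_\mathrm c)$ of the consumer flows $q_\mathrm c\in\mathbb R^{n_\mathrm c}_{\ge0}$ and satisfy (2). For any $q_\mathrm c,q_\mathrm c'$, there is no cycle of $\mathcal G_0$ along which $Q(q_\mathrm c)-Q(q_\mathrm c')$ is positive on every link.

**Remark 1.** Assumption 1, which is in force throughout, covers two common situations.

**(I)** The flows outside a spanning tree of $\mathcal G_0$ are constant, so every cycle contains a link of constant flow. This includes the choice suggested in [1], where one *balancing* tank follows the demand and the other tank flows and the chord flows are fixed.

**(II)** The flows are determined by differential pressures, which are zero at the tanks. On each link, either the flow is fixed or a larger flow requires a strictly larger pressure drop. This allows for pipe friction, pump curves and check valves. A cycle as in Assumption 1 is impossible because pressure drops around a cycle sum to zero [14].

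**Assumption 2.** Along the solutions considered, $q_{\mathrm{st},j}(t)\ge0$ for all $j$ and $t$.

This is also assumed in [1], and it holds automatically if the tank outlets have check valves. The other link flows may change sign.

### B. Producers and storage tanks

With the controllers of [1], producer $j$ and its tank obey

$$\begin{aligned}V_{\mathrm p,j}\dot T_{\mathrm p,j}&=-k_{\mathrm p,j}(T_{\mathrm p,j}-T^\star_{\mathrm p,j}),\\ V_{\mathrm{sh},j}\dot T_{\mathrm{sh},j}&=q_{\mathrm p,j}(T_{\mathrm p,j}-T_{\mathrm{sh},j}),\\ V_{\mathrm{sc},j}\dot T_{\mathrm{sc},j}&=q_{\mathrm{st},j}(T^{\rm in}_{\mathrm{sc},j}-T_{\mathrm{sc},j}),\\ \dot V_{\mathrm{sh},j}&=-\dot V_{\mathrm{sc},j}=q_{\mathrm p,j}-q_{\mathrm{st},j},\end{aligned}\tag{3}$$

where $k_{\mathrm p,j}>0$ and $T^{\rm in}_{\mathrm{sc},j}$ is the temperature of the adjacent return cell. With $\tilde V_j=V_{\mathrm{sh},j}-V^\star_{\mathrm{sh},j}$ and $\kappa_{\mathrm p,j}>0$, the producer flow is

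$$q_{\mathrm p,j}=\begin{cases}q_{\mathrm{st},j}-\kappa_{\mathrm p,j}\tilde V_j,&\tilde V_j\le0,\\ q_{\mathrm{st},j}\,e^{-\tilde V_j},&\tilde V_j>0.\end{cases}\tag{4}$$

Both $V_{\mathrm{sh},j}(0)$ and $V^\star_{\mathrm{sh},j}$ lie strictly between zero and the tank capacity. Under Assumption 2, $q_{\mathrm p,j}\ge0$ and $V_{\mathrm{sh},j}$ moves monotonically towards its setpoint. Hence the volumes of both layers stay bounded away from zero.

### C. Consumers

Consumer $i$ has load $P_{\mathrm c,i}>0$, and its return temperature satisfies

$$V_{\mathrm c,i}\dot T_{\mathrm c,i}=q_{\mathrm c,i}(T_{v(i)}-T_{\mathrm c,i})-P_{\mathrm c,i}.\tag{5}$$

The controller of [1], with a flow limit $q_i^{\max}$ added, is

$$q_{\mathrm c,i}=\frac{z_i}{\max\{T_{v(i)}-T^\star_{\mathrm c,i},\ z_i/q_i^{\max}\}},\qquad \dot z_i=P_{\mathrm c,i}-z_i,\qquad z_i(0)>0.\tag{6}$$

It is implemented without knowledge of the load, by setting $z_i=x_{\mathrm c,i}-V_{\mathrm c,i}T_{\mathrm c,i}$ and $\dot x_{\mathrm c,i}=q_{\mathrm c,i}(T_{v(i)}-T_{\mathrm c,i})-z_i$. The flow limit lets us admit arbitrary initial temperatures. Under the hypotheses of [1], a large enough limit is never reached.

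### D. Distribution network and steady states

For a tank vertex $j$ we write $T_j=T_{\mathrm{sh},j}$. Each supply cell satisfies

$$V_v\dot T_v=\sum_wq_{wv}^+(T_w-T_v)-\lambda_v(T_v-T_\mathrm a),\tag{7}$$

where $V_v>0$, $\lambda_v\ge0$, and $T_\mathrm a$ is a constant ambient temperature. The return layer is a copy of the supply layer with all flows reversed. It obeys the same heat balance and is fed by the consumers at the temperatures $T_{\mathrm c,i}$. The DHS is *lossless* if all $\lambda_v=0$.

A *steady state* for constant loads $\bar P_{\mathrm c,i}>0$ is a pair $(\bar T,\bar q_\mathrm c)$ such that $\bar T_j=T^\star_{\mathrm p,j}$ at the tanks, the right-hand side of (7) vanishes for $\bar q=Q(\bar q_\mathrm c)$, and

$$\bar q_{\mathrm c,i}\,\theta_i=\bar P_{\mathrm c,i},\qquad \theta_i:=\bar T_{v(i)}-T^\star_{\mathrm c,i}>0.\tag{8}$$

By (5), equation (8) expresses the objective $T_{\mathrm c,i}=T^\star_{\mathrm c,i}$. It does not depend on the choice of consumer controller.

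## III. Stability analysis and limits of decentralized control

### A. A global convergence criterion

Fix a steady state. The *variation* of a path in $\mathcal G$ is the sum of $|\bar T_w-\bar T_v|$ over its links. Let $\Lambda_i$ be the largest variation of a simple path from a tank to $v(i)$ that avoids the links on which $Q$ is constant. The path need not follow the direction of the flow. Define

$$\gamma=\max_i\frac{\Lambda_i}{\theta_i}.\tag{9}$$

**Proposition 1.** Suppose that a steady state satisfies $\gamma<1$ and $\bar q_{\mathrm c,i}\le q_i^{\max}$ for all $i$. Then every solution of (3)–(7) that satisfies Assumption 2 has the following properties.

**(I)** For bounded, positive, piecewise continuous loads $P_{\mathrm c,i}(t)$, there is a constant $c_0$ such that, for all $t\ge0$,

$$\int_0^t\sum_iq_{\mathrm c,i}\,|T_{v(i)}-\bar T_{v(i)}|\ \le\ c_0+\frac{\gamma}{1-\gamma}\int_0^t\sum_i|P_{\mathrm c,i}-\bar P_{\mathrm c,i}|.\tag{10}$$

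**(II)** If $P_{\mathrm c}\equiv\bar P_{\mathrm c}$, then $q_\mathrm c\to\bar q_\mathrm c$, $q\to\bar q$, $T_{v(i)}\to\bar T_{v(i)}$ and $T_{\mathrm c,i}\to T^\star_{\mathrm c,i}$.

**(III)** If, in addition, no link has zero steady flow, then the entire state converges.

*Proof.* We first bound the flow increments. Let $q_\mathrm c$ exceed $q_\mathrm c'$ by $h>0$ in entry $i$ and agree with it elsewhere. Then $Q(q_\mathrm c)-Q(q_\mathrm c')$ is a flow of value $h$ in $\mathcal G_0$ from the tank vertex to $v(i)$. By Assumption 1 it contains no cycle. It is therefore a sum of flows along simple paths of the kind that define $\Lambda_i$, with positive values adding up to $h$. Changing one entry at a time, we find that $Q$ is globally Lipschitz and that

$$\sum_{\{w,v\}\in\mathcal E}|q_{wv}-\bar q_{wv}|\,|\bar T_w-\bar T_v|\le\sum_i\Lambda_i\,|q_{\mathrm c,i}-\bar q_{\mathrm c,i}|.\tag{11}$$

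In particular, all flows are bounded. The supply temperatures are bounded by the maximum principle for (3) and (7).

Let $e=T-\bar T$. We next claim that

$$\theta_i\,|q_{\mathrm c,i}-\bar q_{\mathrm c,i}|\le q_{\mathrm c,i}|e_{v(i)}|+|z_i-\bar P_{\mathrm c,i}|.\tag{12}$$

Indeed, (8) gives

$$\theta_i(q_{\mathrm c,i}-\bar q_{\mathrm c,i})=-q_{\mathrm c,i}e_{v(i)}+q_{\mathrm c,i}(T_{v(i)}-T^\star_{\mathrm c,i})-\bar P_{\mathrm c,i}.$$

If the flow limit is inactive, the middle term on the right equals $z_i$. If it is active, that term is at most $z_i$ and the left-hand side is non-negative. Both cases give (12).

Subtracting the steady-state equation from (7) yields

$$V_v\dot e_v=\sum_wq^+_{wv}(e_w-e_v)-\lambda_ve_v+s_v,\qquad s_v=\sum_w(q^+_{wv}-\bar q^+_{wv})(\bar T_w-\bar T_v).$$

Since $|a^+-b^+|+|(-a)^+-(-b)^+|=|a-b|$, the sum $\sum_v|s_v|$ is at most the left-hand side of (11). For almost every $t$,

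$$V_v\tfrac{d}{dt}|e_v|\le\sum_wq^+_{wv}(|e_w|-|e_v|)+|s_v|.$$

We sum over the cells. By (2) and Assumption 2, the transport terms cancel except at tanks and consumers, so

$$\frac d{dt}\sum_{v\in\mathcal N}V_v|e_v|\le\sum_jq_{\mathrm{st},j}|e_j|-\sum_iq_{\mathrm c,i}|e_{v(i)}|+\sum_i\Lambda_i|q_{\mathrm c,i}-\bar q_{\mathrm c,i}|.\tag{13}$$

At the tanks, (3) gives $\frac d{dt}(V_{\mathrm{sh},j}e_j)=q_{\mathrm p,j}(T_{\mathrm p,j}-T^\star_{\mathrm p,j})-q_{\mathrm{st},j}e_j$. Consider now

$$W=\sum_{v\in\mathcal N}V_v|e_v|+\sum_jV_{\mathrm{sh},j}|e_j|+\gamma\sum_i|z_i-\bar P_{\mathrm c,i}|.$$

Using (6), (12), (13) and $\Lambda_i\le\gamma\theta_i$, we obtain

$$\dot W\le-(1-\gamma)\sum_iq_{\mathrm c,i}|e_{v(i)}|+\gamma\sum_i|P_{\mathrm c,i}-\bar P_{\mathrm c,i}|+\sum_jq_{\mathrm p,j}|T_{\mathrm p,j}-T^\star_{\mathrm p,j}|.$$

The last sum decays exponentially, and integration proves **(I)**.

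For **(II)**, note that $z_i\ge\min\{z_i(0),\bar P_{\mathrm c,i}\}$, so $q_{\mathrm c,i}$ is bounded away from zero. By (10), $e_{v(i)}$ is integrable. Its derivative is bounded, so it tends to zero. Then (12) and the continuity of $Q$ give convergence of the flows. Finally, (5) becomes $V_{\mathrm c,i}\dot T_{\mathrm c,i}=-q_{\mathrm c,i}(T_{\mathrm c,i}-T^\star_{\mathrm c,i})+o(1)$.

For **(III)**, we have $q_{\mathrm{st},j}\to\bar q_{\mathrm{st},j}>0$, so (3) and (4) give $\tilde V_j\to0$ and $e_j\to0$. The set of cells that cannot be reached from a tank along the steady flow receives no water from outside. By (2) it sends none out. Since $\mathcal G$ is connected and no steady flow is zero, this set is empty.

The cell errors satisfy $\dot e=\bar Ae+o(1)$ for a constant matrix $\bar A$ with non-negative off-diagonal entries and non-positive row sums. Every cell is reached from a cell whose row sum is negative, so $\bar A$ is Hurwitz [12] and $e\to0$. The same argument shows that every cell leads to a consumer. Hence the return layer converges, and so do the cold layers of the tanks. ∎

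**Remark 2.** With one balancing tank $m$ as in Remark 1(I), each consumer has a single relevant path. Let $D_i$ be the sum of the temperature *drops* along it. Then $\Lambda_i=2D_i+\bar T_{v(i)}-T^\star_{\mathrm p,m}$, and $\gamma<1$ is equivalent to

$$D_i<\tfrac12\,(T^\star_{\mathrm p,m}-T^\star_{\mathrm c,i})\quad\text{for all }i.$$

### B. Temperature variation in lossless networks

**Proposition 2.** For any constant positive loads, a lossless DHS has a steady state with all temperatures in $[T_{\min},T_{\max}]$ in which every simple path has variation at most $\mu\Delta$. In particular, $\gamma\le\mu\Delta/\theta$.

*Proof.* Fix the tank temperatures at their setpoints. For $T\in[T_{\min},T_{\max}]^{\mathcal N}$, put $q_{\mathrm c,i}=\bar P_{\mathrm c,i}/(T_{v(i)}-T^\star_{\mathrm c,i})$, and let $G(T)$ be the resulting right-hand side of (7). For small $h>0$, the continuous map $T\mapsto T+hG(T)$ sends the cube into itself. Brouwer's theorem gives a steady state, and it satisfies $\theta_i\ge\theta$.

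Let $S$ be the set of cells that cannot be reached from a tank along the steady flow. As above, $S$ exchanges no water with the rest of the system, and it serves no consumer. Give each connected component of $S$ the temperature of one adjacent vertex outside $S$. The result is again a steady state. A spanning tree of each component, together with the link to the chosen vertex, provides in total $|S|$ links with zero temperature difference.

For a cell $v\notin S$, let $d_v\ge1$ be the number of links that carry water into $v$. These links contribute at most $(d_v-1)\Delta$ to the variation of a simple path:

- If $d_v=1$, then $v$ has the temperature of its inflow, and the contribution is zero.
- If $d_v=2$, then $\bar T_v$ lies between the two inflow temperatures, and the two differences add up to at most $\Delta$.
- If $d_v\ge3$, the path uses at most two of the links, which contribute at most $2\Delta$.

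No link has been counted twice. Each of the remaining $|\mathcal E|-|S|-\sum_{v\notin S}d_v$ links contributes at most $\Delta$. The total is at most $(|\mathcal E|-|\mathcal N|)\Delta=\mu\Delta$. ∎

### C. Oscillations in radial networks

We now show that the bound $\gamma<1$ cannot be raised, even by changing the consumer controller.

A *feeder* is a lossless DHS with tanks $0,\dots,k$, where $k\ge1$, and pipe sections $1,\dots,k$ in series. Each section is a chain of cells. Tank $j\ge1$ feeds the first cell of section $j$, and tank $0$ also feeds the first cell of section 1. A single consumer draws from the last cell, whose temperature we call $T^{\rm in}$. For a feeder, $\mu=k$.

An *operating point* is a choice of positive tank flows $\bar q_{\mathrm{st},j}$. It determines the section flows, the section temperatures and the load:

$$F_j=\sum_{l\le j}\bar q_{\mathrm{st},l},\qquad\Theta_j=\frac1{F_j}\sum_{l\le j}\bar q_{\mathrm{st},l}T^\star_{\mathrm p,l},\qquad\vartheta=\Theta_k-T^\star_\mathrm c,\qquad P_\mathrm c=F_k\vartheta .$$

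We assume $\Theta_j\ne\Theta_{j-1}$ for $j=1,\dots,k$, and we compute $\gamma=\Lambda/\vartheta$ over the paths from all tanks. Producer and hot-layer temperatures start at their setpoints and therefore stay there. We first study the ideal law

$$q_\mathrm c=\frac{P_\mathrm c}{T^{\rm in}-T^\star_\mathrm c},\tag{14}$$

which is (6) with $z(0)=P_\mathrm c$ and an inactive flow limit.

**Proposition 3.** Consider an operating point of a feeder with $\gamma>1$. One can choose the numbers of cells, and a hydraulic map $Q$ through this operating point, such that the following hold.

**(I)** All tank flows are non-negative increasing functions of $q_\mathrm c\ge0$. In particular, Assumptions 1 and 2 hold.

**(II)** If each cell of section $j$ has volume $LF_j$, where $L>0$, then (7), (14) has an asymptotically stable periodic orbit $\Gamma\subset(T_{\min},T_{\max})^{\mathcal N}$. The orbit does not depend on $L$, and $T^{\rm in}$ is not constant on it.

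*Proof.* *Construction.* Let the path of largest variation start at tank $m$. Its temperature drops at the entrances of the sections $j=1,\dots,k$ are

$$g_j=\begin{cases}0,&j<m,\\ T^\star_{\mathrm p,m}-\Theta_m,&j=m,\\ \Theta_{j-1}-\Theta_j,&j>m.\end{cases}$$

Thus $\sum_j|g_j|=\Lambda>\vartheta$ and $g_k\ne0$. Some $g_j$ is positive, since otherwise $\Lambda=\Theta_k-T^\star_{\mathrm p,m}<\vartheta$.

Starting from $\alpha_{k+1}=0$, choose $\alpha_j\in\{\alpha_{j+1}+1,\alpha_{j+1}+2\}$ so that $\alpha_j$ is odd exactly when $g_j>0$. Give section $j$ exactly $n_j=N(\alpha_j-\alpha_{j+1})$ cells, with $N$ to be chosen. For $y=q_\mathrm c-F_k$ near zero, set

$$q_{\mathrm{st},j}=\bar q_{\mathrm{st},j}\Big(1+\frac{y-\phi(y)}{F_k}\Big)+\delta_{jm}\phi(y),\qquad\phi(y)=\kappa y-\beta y^3,\tag{15}$$

where $\delta_{jm}$ is the Kronecker symbol. These flows add up to $q_\mathrm c$. Tank $m$ takes the part $\phi(y)$ of the increment, and the rest is shared proportionally. We use the time $\tau=t/L$, which removes $L$ from the equations.

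*Spectrum.* A proportional change of all flows preserves the steady heat balances, so only the last term of (15) enters the linearization. Let $x_j$ be the temperature deviation at the end of section $j$, with $x_0=0$. In the Laplace domain,

$$F_j(1+s)^{n_j}x_j=F_{j-1}x_{j-1}+\kappa g_jy,\qquad y=-F_kx_k/\vartheta.$$

Put $\zeta=-(1+s)^{-N}$ and $p(\zeta)=\sum_j|g_j|\zeta^{\alpha_j}$. The choice of parities gives $g_j(1+s)^{-N\alpha_j}=-|g_j|\zeta^{\alpha_j}$. The Jacobian is a rank-one perturbation of a triangular matrix with diagonal $-1$. Its characteristic polynomial is therefore

$$(1+s)^{N\alpha_1}\big(1-\kappa\,p(\zeta)/\vartheta\big).\tag{16}$$

The exponents present in $p$ include $\alpha_k\in\{1,2\}$ and an odd number, so their greatest common divisor is one. By the triangle inequality, $\zeta=1$ is the only root of $p(\zeta)=p(1)$ in the closed unit disc. It is simple because $p'(1)>0$. By continuity, for real $r$ near one, $p(\zeta)=p(r)$ has the simple root $r$, and all its other roots satisfy $|\zeta|>1$.

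Since $\cos^N(\pi/N)\to1$ and $p(1)>\vartheta$, we can fix $N\ge3$ so that $r=\cos^N(\pi/N)$ has this property and $\kappa_0:=\vartheta/p(r)\in(0,1)$. At $\kappa=\kappa_0$, the roots with $|\zeta|>1$ give eigenvalues with $|1+s|<1$. The root $r$ gives

$$s=-1+r^{-1/N}e^{\mathrm i(2l+1)\pi/N},\qquad l=0,\dots,N-1.\tag{17}$$

Two of these equal $\pm\mathrm i\omega$, where $\omega=\tan(\pi/N)$, and they are simple. All other eigenvalues have negative real parts. The positive root of $\kappa p(\zeta)=\vartheta$ has negative derivative with respect to $\kappa$. Hence the eigenvalue $s(\kappa)$ with $s(\kappa_0)=\mathrm i\omega$ satisfies $\operatorname{Re}s'(\kappa_0)>0$.

*Bifurcation.* We use the Hopf theorem in the following form [17, Chs. 3 and 5]. Under the spectral conditions just verified, suppose that the first Lyapunov coefficient $\ell_1$ is negative. Then for $\kappa$ slightly above $\kappa_0$ there is an asymptotically stable periodic orbit, which shrinks to the equilibrium as $\kappa\downarrow\kappa_0$. Moreover,

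$$\ell_1=\frac1{2\omega}\operatorname{Re}\,\mathbf u^*C(\mathbf v,\mathbf v,\mathbf v^{\rm c})+R.$$

Here $\mathbf v$ and $\mathbf u^*$ are right and left eigenvectors for $\mathrm i\omega$ with $\mathbf u^*\mathbf v=1$, and $\mathbf v^{\rm c}$ is the complex conjugate of $\mathbf v$. The form $C$ is the third derivative of the vector field, and $R$ involves only its first two derivatives.

Let $x$ be the vector of temperature deviations. Our vector field has the form $f_0(x)+f_1(x)\phi(y(x))$, with $y(x)=c^\top x+O(|x|^2)$. The functions $f_0,f_1,y$ are smooth and do not depend on $\kappa$ or $\beta$. It follows that $s'(\kappa_0)=\mathbf u^*f_1(0)\,c^\top\mathbf v$. Up to order three, $\beta$ appears only in the term $-\beta f_1(0)(c^\top x)^3$. Therefore

$$\ell_1(\beta)=\ell_1(0)-\frac{3\beta}{\omega}\,|c^\top\mathbf v|^2\operatorname{Re}s'(\kappa_0).$$

Since $\operatorname{Re}s'(\kappa_0)>0$, we have $c^\top\mathbf v\ne0$, and we can fix $\beta$ so large that $\ell_1<0$.

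Choose $y_0>0$ such that, for $|y|\le y_0$ and all $\kappa$ near $\kappa_0$, we have $0<\phi'<1$ and the flows (15) are positive. Then choose $\kappa>\kappa_0$ so close to $\kappa_0$ that $\Gamma$ lies in $\{|y|<y_0\}$ and in the open cube. This is possible because $T_{\min}<\Theta_j<T_{\max}$ for $j\ge1$.

For $|y|>y_0$, keep the shares $q_{\mathrm{st},j}/q_\mathrm c$ at their values at the nearer endpoint. All tank flows are now non-negative and increasing. When $q_\mathrm c$ increases, every flow increment points downstream, so there is no cycle. This proves **(I)**.

If $T^{\rm in}$ were constant on $\Gamma$, the flows would be constant. Then $\Gamma$ would be a non-constant periodic orbit of an asymptotically stable linear system with constant inputs, which is impossible. This proves **(II)**. ∎

Consider now an arbitrary consumer controller, with a given load and a given initial state of the substation. We call it *regulating* if its flow stays in a fixed bounded subset of $[0,\infty)$ and it has the following property. For every $\eta>0$ there are $\delta,t_\eta>0$ such that every inlet signal with values in $[T_{\min},T_{\max}]$ and $|\dot T^{\rm in}|\le\delta$ gives

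$$\Big|q_\mathrm c(t)-\frac{P_\mathrm c}{T^{\rm in}(t)-T^\star_\mathrm c}\Big|\le\eta\qquad\text{for all }t\ge t_\eta.\tag{18}$$

In words, under slow inlet changes the flow approaches the value required by (8). The controller may be nonlinear, time-varying or infinite-dimensional. The law (6) is regulating if $q^{\max}\ge P_\mathrm c/\theta$.

**Proposition 4.** For the feeder of Proposition 3, there are $a>0$ and a non-empty open set $\mathcal U$ of supply-layer temperatures with the following property. For every regulating controller and all sufficiently large $L$, every solution on $[0,\infty)$ that starts in $\mathcal U$ satisfies

$$\limsup_{t\to\infty}T^{\rm in}(t)-\liminf_{t\to\infty}T^{\rm in}(t)\ge a.$$

*Proof.* Let $3a$ be the peak-to-peak amplitude of $T^{\rm in}$ on $\Gamma$. Choose $\varrho>0$ so small that the closed $2\varrho$-neighborhood $K$ of $\Gamma$ lies in the open cube and in the basin of $\Gamma$. We also require that, for each solution of (7), (14) starting in $K$, the range of $T^{\rm in}$ over the first period has length at least $2a$. Attraction is uniform on $K$. Hence there is a time $\tau_1$, at least one period long, at which all these solutions are within $\varrho$ of $\Gamma$.

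The right-hand side of (7) is Lipschitz in the temperatures and in $q_\mathrm c$ on bounded sets. By Gronwall's inequality, there is $\eta>0$ such that the following holds for any flow within $\eta$ of (14). A solution starting in $K$ is again in $K$ after the time $\tau_1$, and meanwhile $T^{\rm in}$ covers an interval of length at least $a$. By induction, this repeats on every later interval of length $\tau_1$.

Let $\mathcal U$ be the open $\varrho$-neighborhood of $\Gamma$, and take $\delta,t_\eta$ from (18). The cube is invariant and the flows are bounded. In the original time $t$, the temperature vector therefore has speed at most $c_1/L$, with $c_1$ independent of $L$. If $L\ge c_1\max\{1/\delta,\ t_\eta/\varrho\}$, then (18) applies and the state at time $t_\eta$ lies in $K$. The preceding paragraph completes the proof. ∎

Thus, apart from the case $\gamma=1$, the criterion (9) decides exactly which operating points of a feeder admit a regulating controller that gives global convergence for all pipes and all monotone hydraulics.

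### D. Instability with arbitrarily short transport times

Proposition 4 requires transport to be slow compared with the controller. We next show that slow tuning does not yield a design valid for all networks.

We call a controller *smooth* if the substation, including (5), is a finite-dimensional time-invariant system with input $T^{\rm in}$ and output $q_\mathrm c$ that has the following property. For each positive load and each constant $T^{\rm in}\in(T_{\min},T_{\max})$, it has a unique equilibrium. At this equilibrium $T_\mathrm c=T_\mathrm c^\star$, the system is locally $C^1$ in state and input, and its Jacobian is Hurwitz. Examples are (6) without the flow limit, and PI control of the return temperature with any positive gains.

**Proposition 5.** Let $\Delta,\theta,V>0$, and let all consumers use the same smooth controller. There is a lossless DHS with these values of $\Delta$ and $\theta$, and with all cell volumes equal to $V$, that has exactly one steady state with non-negative tank flows, and this steady state is unstable. The values of its steady flows, and the largest number of supply cells crossed by the water, do not depend on $V$ or on the controller.

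*Proof.* Fix an integer $k>\theta/\Delta$ and a load $P>0$. Let $U=P/(\theta+\varepsilon)$, with $\varepsilon>0$ small. All return setpoints equal $T_{\min}-\theta$.

The network is a ring of $n\ge3$ identical modules, with $n$ odd. Module $i$ has cells $A_1,\dots,A_k,B_1,\dots,B_k,C,D$, one hot tank at $T_{\max}$ and three cold tanks at $T_{\min}$. A consumer with load $P$ draws the flow $U(1+\sigma_i)$ from $C$. A consumer with load $P(1+\Delta/\theta)$ draws the flow $U(1+\sigma_i')$ from $D$. The links form four streams:

| Stream | Flow |
|---|---|
| hot tank $\to A_1\to A_2\to\dots\to A_k\to D$ | $U$ |
| cold tank $\to B_1\to B_2\to\dots\to B_k\to C$ of module $i+1$ | $U$ |
| cold tank $\to A_1\to B_1\to A_2\to\dots\to A_k\to B_k\to C$ | $U\sigma_i$ |
| cold tank $\to D$ | $U\sigma_i'$ |

The links of variable flow form a spanning tree of $\mathcal G_0$, so Assumption 1 holds.

*Steady state.* Non-negative tank flows require $\sigma_i\ge0$. Put $\rho=1/(1+\sigma_i)$, and let $a_j,b_j$ be the temperatures of $A_j,B_j$ measured from $T_{\min}$. With $a_0=\Delta$ and $b_0=0$,

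$$a_j=\rho a_{j-1}+(1-\rho)b_{j-1},\qquad b_j=\rho b_{j-1}+(1-\rho)a_j.$$

It follows that $a_j-b_j=\rho^{2j}\Delta$ and $b_j-b_{j-1}=(1-\rho)\rho^{2j-1}\Delta$. Hence

$$b_k=b(\sigma_i):=\Delta\,\frac{\rho(1-\rho^{2k})}{1+\rho},\qquad b(0)=0,\quad b'(0)=k\Delta>\theta.$$

With $\psi(\sigma)=\sigma(\theta+b(\sigma))$, condition (8) at the cells $C$ becomes

$$\psi(\sigma_i)+b(\sigma_{i-1})=\varepsilon.\tag{19}$$

This forces $\sigma_i\in[0,\varepsilon/\theta]$. Since $\psi'(0)=\theta$, we can fix $\varepsilon$ so small that $b'>\psi'>0$ on this interval. There is then a unique $\bar\sigma\in(0,\varepsilon/\theta)$ with $\psi(\bar\sigma)+b(\bar\sigma)=\varepsilon$.

By (19), the numbers $\sigma_i-\bar\sigma$ either all vanish or alternate in sign. As $n$ is odd, they all vanish. The balance at $D$ then determines $\sigma_i'$, which is positive because the load there exceeds $U(\theta+\Delta)$. So the steady state is unique, and all four streams have positive flow. The water crosses at most $2k+1$ cells.

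*Instability.* The cells $D$ and their consumers do not act on the rest of the supply layer, so we may omit them. Each linearized module then has one input, the temperature of $B_k$ in the preceding module. Its output is the temperature of its own $B_k$. Let $(\mathbf A,\mathbf b,\mathbf c)$ be its realization and $M(s)=\mathbf c(sI-\mathbf A)^{-1}\mathbf b$.

Consider the static linearized equations of a module with input $u$. The cell temperatures can be eliminated because their equations are triangular. The substation state can be eliminated because its Jacobian is Hurwitz, and this leaves the linearization of (8). The equations reduce to $\psi'(\bar\sigma)\,\delta\sigma+u=0$, with output $b'(\bar\sigma)\,\delta\sigma$. Thus $\mathbf A$ is invertible and

$$M(0)=-b'(\bar\sigma)/\psi'(\bar\sigma)<-1,\qquad M(\infty)=0.$$

Let $\Omega$ be the open right half-plane with the eigenvalues of $\mathbf A$ removed. It is connected, so $|M|=1$ at some point of $\Omega$. By the open mapping theorem, $M(\Omega)$ contains an arc of the unit circle. Since $M$ does not depend on $n$, for all large odd $n$ there is $s\in\Omega$ with $M(s)^n=1$.

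The module states $M(s)^i(sI-\mathbf A)^{-1}\mathbf b$, $i=1,\dots,n$, form an eigenvector of the ring with eigenvalue $s$. As $\operatorname{Re}s>0$, the steady state is unstable. ∎

### E. Overall result

**Theorem 1.** Consider lossless DHSs that satisfy Assumption 1 and have constant positive loads, with $\mu,\Delta,\theta$ as in (1).

**(I)** Suppose that $\mu\Delta<\theta$ and $q_i^{\max}\ge P_{\mathrm c,i}/\theta$ for all $i$. Along every solution of (3)–(7) that satisfies Assumption 2, the link flows, consumer flows and consumer inlet temperatures converge to limits independent of the initial state, and $T_{\mathrm c,i}\to T^\star_{\mathrm c,i}$. If no limiting link flow is zero, the entire state converges.

**(II)** For every integer $\mu\ge1$ and all $\Delta,\theta>0$ with $\mu\Delta>\theta$, there is a radial DHS with these parameters in which Assumption 2 always holds and which has the following property. Every regulating controller sustains oscillations from an open set of initial supply-layer temperatures, once the cell volumes are scaled by a sufficiently large factor.

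**(III)** For all $\Delta,\theta>0$, every smooth controller and every common cell volume, there is a meshed DHS whose only steady state with non-negative tank flows is unstable.

*Proof.* For **(I)**, Proposition 2 gives a steady state with $\gamma<1$ and $\bar q_{\mathrm c,i}\le P_{\mathrm c,i}/\theta$, so Proposition 1 applies.

For **(II)**, take a feeder with $k=\mu$. Let $T^\star_{\mathrm p,j}=T_{\min}$ when $k-j$ is even and $T^\star_{\mathrm p,j}=T_{\max}$ otherwise. Choose the operating point with $F_j=\varepsilon^{k-j}F_k$, where $0<\varepsilon<1$. As $\varepsilon\to0$ we have $\Theta_j\to T^\star_{\mathrm p,j}$. Hence $\vartheta\to\theta$, and the variation of the path from tank $0$ tends to $\mu\Delta$. For small $\varepsilon$, consecutive $\Theta_j$ differ and $\gamma>1$, so Propositions 3 and 4 apply.

Claim **(III)** is Proposition 5. ∎

## IV. Numerical example

The loss of stability can occur at ordinary temperatures and with the flow allocation of [1]. Consider a feeder with $T^\star_\mathrm c=50\,^\circ$C. Tanks 0, 1 and 2 have setpoints of 70, 88 and 70 °C, and their steady flows are in the ratio $1:5:30$. Then $\Theta_1=85\,^\circ$C, $\Theta_2=72.5\,^\circ$C and $\vartheta=22.5$ K. Since $\Delta=18$ K and $\theta=20$ K, Theorem 1(I) covers every radial network that uses only two of these producers.

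With all three producers, let one tank balance the demand and let the other two deliver constant flows. The criterion (9) gives:

| Balancing tank | $\Lambda$ (K) | $\gamma$ |
|---|---|---|
| 2 | 2.5 | 0.11 |
| 1 | 15.5 | 0.69 |
| 0 | 27.5 | 1.22 |

Proposition 1 applies to the first two choices, for all pipe volumes.

The third choice is (15) with $m=0$ and $\phi(y)=y$. Equation (16) leads to $15\zeta^2+12.5\zeta=22.5$, whose positive root is $r=(\sqrt{241}-5)/12\approx0.877$. Take 40 cells per section, with volumes as in Proposition 3. Then $r<\cos^{40}(\pi/40)\approx0.884$, and (17) gives two eigenvalues with positive real part. The steady state is therefore unstable. Tanks 0 and 2 have the same temperature, so the position of the balancing tank alone decides stability here.

This instability need not be visible in the regulated variables. If $z(0)=P_\mathrm c$ and $T_\mathrm c(0)=T^\star_\mathrm c$, then (5) and (6) keep the return temperature exactly at its setpoint for as long as the flow limit is inactive.

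## V. Concluding remarks

For lossless networks with static monotone hydraulics, $\theta/\mu$ is the threshold on the supply temperature spread up to which a regulating consumer controller can guarantee convergence without knowledge of the network. The controller of [1] works for every spread below this threshold, given non-negative tank outflows and enough flow capacity. For a particular network, including one with heat losses, the criterion (9) can certify larger spreads from a single steady state.

We have not decided the boundary case $\mu\Delta=\theta$, and hydraulic inertia is not modeled. The negative results concern worst-case networks, and the oscillations we construct may have small amplitude. They do not exclude controllers tuned to a given network, or producer-side controllers that act on the mixing ratios.
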